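\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\bm{A}}
\newcommand{\I}{\bm{I}}
\newcommand{\W}{\bm{W}}
\newcommand{\D}{\bm{D}}
\newcommand{\G}{\bm{G}}
\newcommand{\K}{\bm{K}}
\newcommand{\Kt}{\tilde{\bm{K}}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\gb}{\gamma_{\mathrm{b}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}
\title{Exact Asymptotic Convergence Rate of ADMM for\\ $\ell_1$-Regularized Compressed Sensing with Gaussian Measurements}
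\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the linear convergence rate of the alternating direction method of multipliers (ADMM) for $\ell_1$-regularized least squares with an i.i.d.\ Gaussian matrix and Gaussian noise, in the large system limit.
For every ADMM parameter $\rho$, the powers of the Jacobian at the optimizer decay at a deterministic rate $\gamma(\rho)$, which is obtained from a cubic equation and a $2\times2$ determinant.
We also give an explicit parameter $\rho_*$ that depends only on the measurement ratio and on the fraction $\kappa$ of nonzero elements of the optimizer.
When $\kappa<1/2$ and $\rho\ge\rho_*$, we prove that $\gamma(\rho)$ is the exact global rate of the nonlinear iteration, in the worst case over initial points at bounded mean-square distance, with constants independent of the dimension.
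For minimax regularization and small noise, when the Donoho--Tanner threshold is below both $1/2$ and the measurement ratio, $\rho_*$ needs at most twice as many iterations per digit as any other parameter.
In that setting it is exactly optimal if the measurement ratio is at most $1/8$.
Finally, we give a counterexample to a scalar prediction for ADMM that was derived from a conjectured iterative convex Gaussian min-max theorem.
\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ompressed} sensing recovers a sparse vector from fewer linear measurements than unknowns, most often by $\ell_1$-regularized least squares.
The alternating direction method of multipliers (ADMM)~\cite{eckstein,boyd} is a standard solver for this problem.
It has one parameter $\rho$, which does not change the optimizer but strongly affects the number of iterations.
Two basic questions are how many iterations each digit of accuracy costs, and which $\rho$ makes this cost smallest.

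Optimization theory answers these questions in part.
Tight rates and optimal parameters are known for strongly convex problems~\cite{ghadimi,nishihara,giselsson}, but the data term in compressed sensing is not strongly convex.
Without strong convexity, ADMM eventually identifies the support of a nondegenerate optimizer and then follows a linear recursion~\cite{boley,liang}.
For basis pursuit and its $\ell_2$-regularized version, Demanet and Zhang~\cite{demanet} express the eventual rate, and the best parameter of the regularized version, through a principal angle.
These rates are spectral quantities of a matrix that depends on the unknown optimizer, and they apply only after identification.

For Gaussian matrices, the optimizer itself is described exactly by approximate message passing~\cite{bayati} and by the convex Gaussian min-max theorem (CGMT)~\cite{thrampoulidis,miolane}.
Hayakawa~\cite{hayakawa} proposed to carry this analysis over to the iterates of ADMM and to tune $\rho$ from the result.
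His scalar prediction is close to his simulations, but it rests on an unproven iterative version of CGMT, and the parameter is selected numerically.
Celentano, Cheng, Pananjady, and Verchand~\cite{celentano} have since proved a state evolution for algorithms built from first-order and saddle point updates.
Its memory grows with the number of iterations, and it does not by itself yield a convergence rate.

In this paper, we compute the rate for i.i.d.\ Gaussian measurements with Gaussian noise.
\begin{itemize}
\item For every $\rho>0$, we give the exact rate $\gamma(\rho)$ of the linearized iteration in the large system limit. ADMM converges at least at this rate after a delay that is logarithmic in the dimension.
\item We give an explicit parameter $\rho_*$. If the limiting fraction of nonzero elements of the optimizer is below $1/2$ and $\rho\ge\rho_*$, the delay is bounded. Then $\gamma(\rho)$ is the exact global rate, in the worst case over initial points at bounded mean-square distance.
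\item The rate is the maximum of a bulk term and an outlier term. For the bulk term, $\rho_*$ is always optimal within a factor of two in iterations per digit. It is exactly optimal under an explicit condition, which holds for all measurement ratios up to $1/8$.
\end{itemize}

There are three difficulties.
First, the support depends on the matrix.
We condition on the optimizer by a change of variables, in the spirit of estimator augmentation~\cite{zhou} and of Kac--Rice analyses of empirical risks~\cite{asgari,maillard}.
Second, the Jacobian is not normal.
We control its resolvent with the free model of Bandeira, Boedihardjo, and van Handel~\cite{bandeira}, a Fock space factorization of the kind used by Lehner~\cite{lehner}, and the usual determinant for finite-rank perturbations~\cite{benaych}.
Third, at any fixed accuracy a positive fraction of the elements may still enter and leave the support, and such switching could be slower than every linear mode.
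We show that these elements decouple into scalar feedback systems, which we analyze with a multiplier of Zames--Falb type~\cite{zames}.
Such multipliers were brought to optimization in~\cite{lessard}.
The new point is that the cubic equation forces the required phase inequality all the way down to the bulk rate.

As examples, we treat sparse vector reconstruction at small noise, with and without an outlier.
We also show that the prediction of~\cite{hayakawa} can fail at the second iteration.

Section~\ref{sec:admm} describes the algorithm, and Section~\ref{sec:main} states the main result.
Parameter tuning is treated in Section~\ref{sec:tuning}, followed by the examples in Section~\ref{sec:ex} and conclusions in Section~\ref{sec:concl}.
The proofs are in the appendices.

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $(\cdot)^\top$ for the transpose, and $(\cdot)^\dagger$ for the adjoint.
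A subscript set selects elements or columns, and $\bm P_{\bm a}^\perp$ projects orthogonally to $\bm a$.
The soft thresholding function is $\eta(t;a)=\mathrm{sign}(t)(|t|-a)_+$.
``With high probability'' (w.h.p.) means with probability tending to one.
The constants $C$ and $c_0$ are positive, do not depend on the dimension, and may change from line to line.

\section{ADMM-Based Compressed Sensing}\label{sec:admm}
We observe $\bm y=\A\bm x+\bm v$ with $\A\in\R^{M\times N}$, and estimate $\bm x$ by
\begin{equation}
\hat{\bm x}=\arg\min_{\bm s}\ \tfrac12\norm{\bm y-\A\bm s}^2+\lambda\norm{\bm s}_1 .\label{eq:lasso}
\end{equation}
Let $\W=\A^\top\A$ and $\eta(\cdot)=\eta(\cdot\,;\lambda/\rho)$.
ADMM with parameter $\rho>0$ is
\begin{align*}
\bm s^{(k+1)}&=(\W+\rho\I)^{-1}\bigl(\A^\top\bm y+\rho(\bm z^{(k)}-\bm w^{(k)})\bigr),\\
\bm z^{(k+1)}&=\eta(\bm s^{(k+1)}+\bm w^{(k)}),\qquad
\bm w^{(k+1)}=\bm w^{(k)}+\bm s^{(k+1)}-\bm z^{(k+1)} .
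\end{align*}
Put $\bm t^{(k)}=\bm z^{(k)}+\bm w^{(k)}$.
Then $\bm z^{(k)}=\eta(\bm t^{(k)})$ for $k\ge1$.
We take initial values of the same form, which includes $\bm z^{(0)}=\bm w^{(0)}=\bm 0$.
The algorithm becomes $\bm t^{(k+1)}=T(\bm t^{(k)})$, where
\[
T(\bm t)=\bm t-\eta(\bm t)+(\W+\rho\I)^{-1}\bigl(\A^\top\bm y+\rho(2\eta(\bm t)-\bm t)\bigr).
\]
This is a Douglas--Rachford operator, so $T$ and $\I-T$ are firmly nonexpansive~\cite{eckstein}.

Let $S$ be the support of $\hat{\bm x}$, and let $\bm P$ and $\bm P^\perp$ be the coordinate projections onto $S$ and its complement.
With $\bm r=\bm y-\A\hat{\bm x}$ and $\bm g=\A^\top\bm r$, the point $\bm t^*=\hat{\bm x}+\bm g/\rho$ is a fixed point of $T$.
If no element of $\bm t^*$ equals $\pm\lambda/\rho$, the Jacobian of $T$ at $\bm t^*$ is
\[
\bm L=\bm P^\perp+\rho(\W+\rho\I)^{-1}(\bm P-\bm P^\perp).
\]
For a fixed $R>0$, we measure global convergence by
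\[
\Lambda_k=\sup\left\{\frac{\norm{\bm t^{(k)}-\bm t^*}}{\norm{\bm t^{(0)}-\bm t^*}}\ :\ 0<\norm{\bm t^{(0)}-\bm t^*}\le R\sqrt N\right\}.
\]
Whenever the Jacobian exists, $\Lambda_k\ge\norm{\bm L^k}$.
Both $\norm{\bm z^{(k)}-\hat{\bm x}}$ and $\norm{\bm s^{(k+1)}-\hat{\bm x}}$ are at most $\norm{\bm t^{(k)}-\bm t^*}$.

\section{Main Result}\label{sec:main}
\subsection{Assumptions}
\begin{assumption}\label{ass}
The elements of $\bm x$ are i.i.d.\ copies of a variable $X$ with $0<\E X^4<\infty$.
The elements of $\A$ and $\bm v$ are i.i.d.\ $\mathcal N(0,1/N)$ and $\mathcal N(0,\sigma^2)$, respectively, and $\bm x,\A,\bm v$ are independent.
The parameters $\sigma,\lambda,\rho>0$ are fixed, and $M/N\to\Delta\in(0,1]$ as $N\to\infty$.
\end{assumption}

We recall the scalar description of the optimizer~\cite{bayati}.
Let $H\sim\mathcal N(0,1)$ be independent of $X$.
For $\tau,\zeta>0$, put
\[
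\mathsf e=\eta(X/\tau+H;\zeta)-X/\tau,\qquad \mathsf g=H-\mathsf e,\qquad
\mathbb I_1=1-\mathbb I_2=\mathbb I\{|X/\tau+H|>\zeta\},\qquad\kappa=\E\,\mathbb I_1 .
\]
We take for $(\tau,\zeta)$ the unique solution of
\begin{equation}
\Delta=\sigma^2/\tau^2+\E\,\mathsf e^2,\qquad\lambda=\zeta\tau(\Delta-\kappa).\label{eq:static}
\end{equation}
Then $\kappa\in(0,\Delta)$ is the limit of $|S|/N$.
For $j=1,2$, define
\[
E_j=\E[\mathsf e^2\mathbb I_j],\qquad F_j=\E[\mathsf{eg}\,\mathbb I_j],\qquad\Gamma_j=\E[\mathsf g^2\mathbb I_j].
\]

\subsection{Theorem for the Convergence Rate of ADMM}
Throughout, $\theta$ is a spectral parameter and $q=1/\theta-1$.
Consider the following equations for $(b,u_1,u_2)\in\mathbb C^3$, which reduce to a cubic in $b$:
\begin{equation}
b+\kappa u_1+(1-\kappa)u_2=\Delta,\qquad(b-\rho q)u_1=b,\qquad(\rho-qb)u_2=-qb.\label{eq:sys}
\end{equation}
Put $\chi=(\kappa|u_1|^2+(1-\kappa)|u_2|^2)/\Delta$.
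A solution is \emph{stable} if $\chi<1$, and a point $q\in\mathbb C$ is \emph{marginal} if it has a solution with $\chi=1$.
The \emph{bulk rate} is
\[
\gb(\rho)=\max\{|1+q|^{-1}:q\text{ is marginal}\}.
\]
It depends only on $(\Delta,\kappa,\rho)$.

\begin{lemma}\label{lem:basic}
The maximum exists and lies in $(1/2,1)$.
For $|\theta|>\gb$, including $\theta=\infty$, there is exactly one stable solution, and it is analytic in $\theta$.
For this solution, $b$, $b-\rho q$, and $\rho-qb$ do not vanish.
\end{lemma}

With the stable solution, define
\begin{align}
\Xi(\theta)&=(u_1E_1+u_2E_2-\Delta)(u_1\Gamma_1+u_2\Gamma_2+b)-(u_1F_1+u_2F_2)^2,\label{eq:Xi}\\
\gamma(\rho)&=\sup\bigl(\{\gb\}\cup\{|\theta|:\gb<|\theta|<\infty,\ \Xi(\theta)=0\}\bigr).\label{eq:rate}
\end{align}
We call the zeros in~\eqref{eq:rate} \emph{outliers}.
Finally, let $q_*$ be the unique solution in $(0,1)$ of the first equation below, and define $\rho_*$ by the second:
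\begin{equation}
\sqrt\Delta\,(1-q_*^2)=\sqrt{1+q_*^2}\,\bigl(\sqrt\kappa+q_*\sqrt{1-\kappa}\bigr),\qquad
\rho_*=2q_*\left(\frac{\sqrt{1-\kappa}+q_*\sqrt\kappa}{1-q_*^2}\right)^2 .\label{eq:star}
\end{equation}

\begin{theorem}\label{th:main}
Under Assumption~\ref{ass}, $\gamma=\gamma(\rho)$ is less than $1$.
For all $R,\varepsilon>0$, there is a constant $C$ with the following properties.
\begin{enumerate}
\item[(i)] For each fixed $k$, w.h.p.\ $\Lambda_k\ge\norm{\bm L^k}\ge\gamma^k-\varepsilon$.
\item[(ii)] W.h.p., $\norm{\bm L^k}\le C(\gamma+\varepsilon)^k$ and $\Lambda_k\le N^C(\gamma+\varepsilon)^k$ for all $k$ simultaneously.
\item[(iii)] If $\kappa<1/2$ and $\rho\ge\rho_*$, then w.h.p.\ $\Lambda_k\le C(\gamma+\varepsilon)^k$ for all $k$ simultaneously.
\end{enumerate}
\end{theorem}

The condition $\kappa<1/2$ is automatic when $\Delta\le1/2$.
In case (iii), the number of iterations needed to reduce the error by a factor $\epsilon$ from the worst initial point is
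\[
(1+o(1))\,\frac{\log(1/\epsilon)}{\log(1/\gamma(\rho))},
\]
where first $N\to\infty$ and then $\epsilon\to0$.
For large $R$, the upper bounds cover the zero initialization.
The lower bound concerns the worst initial point, and we do not claim it for the zero initialization.

\section{Parameter Tuning Based on the Rate}\label{sec:tuning}
For $p\in(0,1)$, let $q(p)$ be the unique solution in $(0,1)$ of the first equation below, and define $\rho(p)$ by the second:
\begin{align}
\sqrt\Delta\,(1-q^2)&=\sqrt{p+(1-p)q^2}\left(\sqrt{\frac\kappa p}+q\sqrt{\frac{1-\kappa}{1-p}}\right),\label{eq:I}\\
\sqrt{\rho/q}\,(1-q^2)&=\sqrt{\frac{1-\kappa}{1-p}}+q\sqrt{\frac\kappa p}.\label{eq:II}
\end{align}
At $p=1/2$, these equations reduce to~\eqref{eq:star}.
Put $c_*=2q_*/(1+q_*^2)$.

\begin{theorem}\label{th:tune}
Let $0<\kappa<\Delta\le1$.
\begin{enumerate}
\item[(i)] On $[1/2,1)$, $\rho(p)$ increases from $\rho_*$ to $\infty$, $q(p)$ decreases from $q_*$ to $0$, and $\gb(\rho(p))=1/(1+q(p))$. In particular, $\gb(\rho_*)=1/(1+q_*)$.
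\item[(ii)] For every $\rho>0$, we have $\gb(\rho)>1/(1+2q_*)$.
\item[(iii)] If $\Delta(1+c_*)^2\le1-\kappa-\sqrt{\kappa(1-\kappa)}$, then $\rho_*$ is the unique minimizer of $\gb$. This condition holds whenever $\Delta\le1/8$.
\end{enumerate}
\end{theorem}

Suppose that there is no outlier at $\rho_*$.
Since $\gamma\ge\gb$ and $1+2q_*<(1+q_*)^2$, no other parameter can halve the number of iterations per digit.
Under (iii), no other parameter can reduce it at all.
If there is an outlier, $\rho$ can be chosen by minimizing~\eqref{eq:rate}.
The formulas simplify as the support approaches the number of measurements: as $\kappa\uparrow\Delta<1$,
\[
q_*\sim\frac{\Delta-\kappa}{2\sqrt{\Delta(1-\Delta)}},\qquad\rho_*\sim(\Delta-\kappa)\sqrt{\frac{1-\Delta}\Delta}.
\]

\section{Examples}\label{sec:ex}
For the first two examples, let $p_0=\Pr(X=0)\in(0,1)$ and
\[
\mathcal M(\zeta)=(1-p_0)(1+\zeta^2)+p_0\,\E\,\eta(H;\zeta)^2 .
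\]
The minimizer $\zeta_0$ of this strictly convex function is the minimax threshold.
The value $\Delta_0=\mathcal M(\zeta_0)$ is the Donoho--Tanner threshold for the measurement ratio, and $\E\,\mathsf e^2\le\mathcal M(\zeta)$ always holds~\cite{dmm}.

Fix $\zeta\ge\zeta_0$ with $\mathcal M(\zeta)<\Delta$, determine $\tau$ and $\lambda$ from~\eqref{eq:static}, and let $\sigma\to0$.
Then $\tau^2\le\sigma^2/(\Delta-\mathcal M(\zeta))\to0$.
Dominated convergence and Stein's identity $\E[H\mathsf e]=\kappa$ give
\begin{equation}
E_1\to\mathcal M(\zeta),\qquad F_1\to-\tfrac12\zeta\mathcal M'(\zeta),\qquad E_2,F_2\to0,\qquad\kappa\to\mathcal M(\zeta)-\tfrac12\zeta\mathcal M'(\zeta).\label{eq:snr}
\end{equation}
In particular, $\lambda>0$ for small $\sigma$.
We also have $\Gamma_1=\kappa\zeta^2$ and $\Gamma_1+\Gamma_2=1-2\kappa+E_1+E_2$.

\begin{example}[Sparse Vector Reconstruction with Minimax Regularization]\label{ex:snr}
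Let $\Delta_0<\min(\Delta,1/2)$ and $\zeta=\zeta_0$, so that $\kappa\to\Delta_0$.
We prove in Appendix~\ref{app:scalar} that there is no outlier at $\rho_*$ for all sufficiently small $\sigma$.
The exact global rate at $\rho_*$ is then $1/(1+q_*)$, and the optimality statements of Section~\ref{sec:tuning} hold for $\gamma$ itself.
For instance, $\Delta=2/3$ and $\kappa=1/4$ give $q_*=2-\sqrt3$, $\rho_*=(2+\sqrt3)/6\approx0.622$, and the rate $(3+\sqrt3)/6\approx0.789$.
\end{example}

\begin{example}[An Outlier near the Phase Transition]
The determinant $\Xi$ cannot be omitted from~\eqref{eq:rate}.
Take $\zeta$ slightly above $\zeta_0$, so that $d=\zeta\mathcal M'(\zeta)/2$ is small and positive, and let $\rho=\rho_*$.
In the limit $\sigma\to0$ followed by $\Delta\downarrow\mathcal M(\zeta)$, we have $E_1=\Delta$, $F_1=-d$, and $\kappa=\Delta-d$.
By~\eqref{eq:star}, $q_*=O(d)$.
At $q=q_*$, formula~\eqref{eq:T} below gives $u_1=1+d/(2\Delta)+O(d^2)$ and $u_2,b=O(d)$.
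Hence $\Xi=d\kappa\zeta^2/2+O(d^2)>0$ there.
At $q=0$, the stable solution is $(\Delta-\kappa,1,0)$, and Assumption~\ref{ass} always gives
\begin{equation}
\Xi(1)=(E_1-\Delta)(\Gamma_1+\Delta-\kappa)-F_1^2<0 .\label{eq:Xi1}
\end{equation}
Thus, for $\Delta$ slightly above $\mathcal M(\zeta)$ and small $\sigma$, $\Xi$ has a zero with $q\in(0,q_*)$, and $\gamma(\rho_*)>\gb(\rho_*)$.
\end{example}

\begin{example}[The Scalar Prediction of~\cite{hayakawa} Is Not Exact]
Claim~III.1 of~\cite{hayakawa} asserts that the empirical distribution of $\bm s^{(k)}$ converges to the law of a scalar variable $S_k$, for every separable convex regularizer.
Take the zero regularizer, $X=0$, $\sigma=1$, $\Delta=3/4$, and $\rho=1/4$.
These choices satisfy the assumptions made there.

The scalar process is then $S_k=y_kH$ with $y_0=0$.
Its min-max problem is
\[
\min_{\alpha>0}\max_{\beta\ge0}\min_y\ \beta\sqrt\Delta\Bigl(\frac\alpha2+\frac{1+y^2}{2\alpha}\Bigr)-\beta y-\frac{\beta^2}2+\frac\rho2(y-y_k)^2 .
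\]
The objective is strongly concave in $\beta$ and strongly convex in $y$, so the last two operations commute.
Therefore $y_{k+1}$ minimizes the strongly convex function
\[
\tfrac12\bigl(\sqrt{\Delta(1+y^2)}-y\bigr)_+^2+\tfrac\rho2(y-y_k)^2 .
\]
All $y_k$ stay below $\sqrt3$, so $\beta>0$ and $(\alpha,\beta)$ is unique, as the claim requires.
We find $y_1=1/\sqrt2$.
For $k=1$, the derivative at $y=1$ is $(\sqrt{3/2}-1)(\sqrt{3/8}-1)+(1-1/\sqrt2)/4<0$.
Hence $S_2$ is Gaussian with variance $y_2^2>1$.

The true iterate is $\bm s^{(2)}=(\W+2\rho\I)(\W+\rho\I)^{-2}\A^\top\bm v$.
Let $\mu$ be the Marchenko--Pastur limit of the spectrum of $\W$, and put $n_j=\int\rho^j(w+\rho)^{-j}d\mu(w)$.
Then $\norm{\bm s^{(2)}}^2/N\to(n_1+n_2-n_3-n_4)/\rho$ in probability.
As a function of $\rho$, $n_1$ solves $n_1^2+(\Delta-1+\rho)n_1=\rho$.
Evaluating this at $\rho(1-t)$ gives
\[
\sum_{j\ge0}n_{j+1}t^j=\frac{t/8+\frac12\sqrt{1-t+t^2/16}}{1-t}=\frac12+\frac38t+\frac{21}{64}t^2+\frac{39}{128}t^3+\cdots .
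\]
The limit is therefore $31/32$.
The law of $\bm s^{(2)}$ is rotationally invariant, so its empirical distribution converges to $\mathcal N(0,31/32)$.
This contradicts the claim.
Consequently, the iterative CGMT from which it is derived~\cite[Assumption~B.1]{hayakawa} does not hold as stated.
\end{example}

\section{Conclusion and Future Work}\label{sec:concl}
For $\ell_1$-regularized least squares with Gaussian measurements, we have computed the rate of the linearized ADMM iteration for every parameter.
For $\kappa<1/2$ and $\rho\ge\rho_*$, it is also the worst-case global rate, uniformly in the dimension.
The parameter $\rho_*$ is explicit, and it is optimal within a factor of two when it has no outlier.

It remains open whether the factor $N^C$ in Theorem~\ref{th:main}(ii) can be removed for $\rho<\rho_*$ or $\kappa\ge1/2$, and whether the zero initialization attains the worst-case rate.
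Other regularizers, such as the box constraint, and non-Gaussian matrices are also left for future work.

\appendices
\section{Known Results}\label{app:known}
\subsection{The Optimizer}
Put $\bm e=\hat{\bm x}-\bm x$, $\bm h=\A\bm e=\bm v-\bm r$, $\bm h_\perp=\bm P_{\bm r}^\perp\bm h$, and $\ip{\bm a}{\bm a'}=\bm a^\top\bm a'/N$.
Let $\beta=\tau(\Delta-\kappa)$ and $\bar E=E_1+E_2=\Delta-\sigma^2/\tau^2$.
Almost surely, $\hat{\bm x}$ is unique and $\A_S$ has full column rank~\cite{tibshirani}.
We use the following result, rescaled to our normalization.

\begin{theorem}[{\cite{bayati}, \cite[Theorems 3.2, 3.3, and F.1]{miolane}}]\label{th:static}
Under Assumption~\ref{ass}, the following limits hold in probability.
The empirical distribution of $(x_i,\hat x_i+g_i/(\Delta-\kappa))$ converges to the law of $(X,X+\tau H)$ in the quadratic Wasserstein distance.
Moreover, $|S|/N\to\kappa$ and $\ip{\bm r}{\bm r}\to\beta^2$.
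\end{theorem}

Thus the second moments of $(\bm e,\bm g)$ on $S$ and off $S$ converge to $\tau^2E_j$, $\tau\beta F_j$, and $\beta^2\Gamma_j$, and the squared elements of $\bm e$ and $\bm g$ are uniformly integrable.
Stein's identity gives $\ip{\bm v}{\bm r}=\ip{\bm e}{\bm g}+\ip{\bm r}{\bm r}\to(\Delta-\kappa)\sigma^2$.
Since $\bm h_\perp=\bm P_{\bm r}^\perp\bm v$,
\begin{equation}
\ip{\bm h_\perp}{\bm h_\perp}\to\Delta\sigma^2-\sigma^4/\tau^2=\sigma^2\bar E>0 .\label{eq:hperp}
\end{equation}
We call $\bigl||t_i^*|-\lambda/\rho\bigr|$ the \emph{margin} of element $i$.
The limiting distribution of the margins has no atom at zero.

\subsection{The Free Model}
Let $\bm X=\bm X_0+\sum_i\mathsf z_i\bm X_i$, with Hermitian $n\times n$ coefficients and i.i.d.\ standard Gaussian $\mathsf z_i$.
Let $\ell_i$ be the creation operators on the full Fock space with vacuum $\mathsf o$, so that $\ell_i^\dagger\ell_j=\mathbb I\{i=j\}$ and $\ell_i^\dagger\mathsf o=0$.
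Put $\bm X_{\rm free}=\bm X_0\otimes1+\sum_i\bm X_i\otimes(\ell_i+\ell_i^\dagger)$, and let $\E_{\mathsf o}$ denote compression to $\mathbb C^n\otimes\mathsf o$.
Let $\sigma_X^2=\norm{\sum_{i\ge1}\bm X_i^2}$, and let $v_X^2$ be the norm of the covariance matrix of the entries of $\bm X$.

\begin{theorem}[{\cite[Theorems 2.1 and 2.8]{bandeira}}]\label{th:free}
With probability at least $1-e^{-t^2}$, every eigenvalue of $\bm X$ is within $C(\sqrt{v_X\sigma_X}(\log n)^{3/4}+v_Xt)$ of the spectrum of $\bm X_{\rm free}$.
For $\alpha>0$,
\[
\norm{\E(\mathrm i\alpha-\bm X)^{-1}-\E_{\mathsf o}(\mathrm i\alpha-\bm X_{\rm free})^{-1}}\le v_X^2\sigma_X^2\alpha^{-5}.
\]
\end{theorem}

\section{Analysis of the Scalar Equations}\label{app:scalar}
\subsection{Proof of Lemma~\ref{lem:basic}}
Solutions with $\chi\le1$ are uniformly bounded.
They have $b\ne0$, because $b=0$ forces $u_2=0$, $u_1=\Delta/\kappa$, and $\chi>1$.
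By~\eqref{eq:sys}, $b-\rho q$ and $\rho-qb$ are then nonzero, and $b$ is a zero of
\[
f(b)=1+\frac\kappa{b-\rho q}-\frac{(1-\kappa)q}{\rho-qb}-\frac\Delta b .
\]
For two solutions, the divided difference of $f$ is $(\Delta-\kappa u_1u_1'-(1-\kappa)u_2u_2')/(bb')$.
By the Cauchy--Schwarz inequality, it is nonzero if $\chi\chi'<1$.
So a stable solution is a simple zero, and it excludes every other solution with $\chi\le1$.
The set of $q$ with a stable solution is therefore open, and the solution is analytic there.
By compactness, the boundary of this set consists of marginal points, and the marginal set is closed.

Conjugating $f(b)=0$ gives the equivalent equation
\begin{equation}
a_0b=1-\rho(a_1q+a_2\bar q),\qquad
a_0=\frac{\Delta(1-\chi)}{|b|^2},\quad a_1=\frac\kappa{|b-\rho q|^2},\quad a_2=\frac{1-\kappa}{|\rho-qb|^2}.\label{eq:ward}
\end{equation}
Hence marginal points have $\re q>0$.
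At $q=-1$, the positive root of $b+b/(b+\rho)=\Delta$ has $0<u_1=u_2<\Delta$ and is stable.
It follows that the whole half-plane $\re q\le0$ has stable solutions, and~\eqref{eq:ward} shows that $\re b>0$ there.

Now let $q$ increase from $0$, where the solution is $(\Delta-\kappa,1,0)$.
The stable solution is real by uniqueness, and it satisfies
\begin{equation}
b>0,\qquad u_1>1,\qquad u_2<0 .\label{eq:signs}
\end{equation}
Indeed, these inequalities hold for small $q>0$, and none can become an equality at $q\ne0$.
At $q=1$ we would have $u_1=u_2$.
So there is a first real marginal point $q_{\rm e}\in(0,1)$, with a real solution that satisfies $\chi=1$ and~\eqref{eq:signs}.
Thus $\gb\in(1/2,1)$.
The disc
\[
\Omega=\{q:|1+q|<1/\gb\}
\]
contains $-1$ and no marginal point, which proves the lemma.

\subsection{Real Marginal Points}
Consider a real solution with $\chi=1$, $q\in(0,1)$, and~\eqref{eq:signs}.
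By~\eqref{eq:ward}, $\rho qa_1=p$ and $\rho qa_2=1-p$ for some $p\in(0,1)$.
Therefore
\begin{equation}
b-\rho q=\sqrt{\frac{\rho q\kappa}p},\qquad\rho-qb=\sqrt{\frac{\rho q(1-\kappa)}{1-p}},\qquad b=\sqrt{\frac{\rho q\Delta}{p+(1-p)q^2}} .\label{eq:real}
\end{equation}
These three equations are compatible exactly when~\eqref{eq:I} and~\eqref{eq:II} hold.
Conversely, they imply $\chi=1$ and~\eqref{eq:ward}, so $q(p)$ is marginal for $\rho(p)$.
Along this smooth curve, $f=\partial_bf=0$, $\rho\,\partial_\rho f=1$, and $q\,\partial_qf=2p-1$.
Hence
\begin{equation}
d\log\rho(p)=(1-2p)\,d\log q(p).\label{eq:env}
\end{equation}

With $t=q\sqrt{(1-p)/p}$, the right side of~\eqref{eq:I} is $\sqrt{1+t^2}\,(\sqrt\kappa+q^2\sqrt{1-\kappa}/t)$.
For fixed $q$, its derivative in $t$ has the sign of $t^3\sqrt\kappa-q^2\sqrt{1-\kappa}$.
It follows that the superlevel sets of $q(p)$ are intervals.
It also follows that $q'(p)<0$ whenever $p\ge1/2$ and $q(p)\sqrt\kappa<\sqrt{1-\kappa}$.
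The last inequality holds at $p=1/2$, since otherwise the right side of the first equation in~\eqref{eq:star} would be at least $1/\kappa$.
So $q(p)$ decreases on $[1/2,1)$, and $\rho(p)$ increases there by~\eqref{eq:env}.
As $p\to1$, \eqref{eq:I} gives $q\sqrt{(1-\kappa)/(1-p)}\to\sqrt\Delta-\sqrt\kappa$, and so $q\to0$ and $\rho\to\infty$.

If $p<1/2$ and $q(p)\le q_*$, then $q(p')\ge q(p)$ on $[p,1/2]$, strictly just to the left of $1/2$.
Integrating~\eqref{eq:env} by parts gives
\[
\log\frac{\rho_*}{\rho(p)}=2\int_p^{1/2}\log\frac{q(p')}{q(p)}\,dp'>0 .
\]
Now let $\rho=\rho(p)$ with $p\ge1/2$.
Then $q_{\rm e}\le q(p)\le q_*$, so the parameter of $q_{\rm e}$ cannot be below $1/2$.
We conclude that $q_{\rm e}=q(p)$.

At $(\rho_*,q_*)$, equations~\eqref{eq:real}, \eqref{eq:sys}, and~\eqref{eq:star} give
\begin{equation}
u_1=\sqrt{\frac\Delta{\kappa(1+q_*^2)}},\qquad u_2=-q_*\sqrt{\frac\Delta{(1-\kappa)(1+q_*^2)}},\qquad b=b_*:=\Delta-\kappa+\frac{(1-2\kappa)q_*^2}{1-q_*^2}.\label{eq:T}
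\end{equation}

\subsection{Non-Real Points}
For a solution with $\chi\le1$ and $\re q>0$, put $c=2\re q/(1+|q|^2)$ and
\[
\vartheta_1=\frac{|b-\rho q|^2}{2\rho\re q}-\kappa,\qquad
\vartheta_2=\frac{|\rho-qb|^2}{2\rho\re q}-(1-\kappa),\qquad
\vartheta_0=\frac{|b|^2}{\rho c}-\Delta,\qquad d=\vartheta_1+\vartheta_2-\vartheta_0 .
\]
Expanding the squares and using~\eqref{eq:sys}, we obtain
\begin{equation}
\vartheta_1u_1+\vartheta_2u_2=\vartheta_0,\qquad
\vartheta_1|u_1|^2+\vartheta_2|u_2|^2-\vartheta_0=\Delta(1-\chi),\qquad
\rho/c=1-\Delta+d+2\re b.\label{eq:three}
\end{equation}
At $(\rho_*,q_*)$, all $\vartheta_j$ vanish by~\eqref{eq:real}, so
\begin{equation}
\rho_*/c_*=1-\Delta+2b_*,\qquad b_*^2=\rho_*c_*\Delta.\label{eq:cstar}
\end{equation}
If $q$ is not real, then $u_1$ and $u_2$ are not both real, by~\eqref{eq:sys}.
In that case, a real linear relation among $u_1,u_2,1$ is unique up to scale.

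\begin{lemma}\label{lem:key}
Let $\rho\ge\rho_*$, and let $q$ be non-real with $\re q>0$ and $|1+q|\le1+q_*$.
If a solution with $\chi\le1$ has $d\ge0$, then $d+b_*\vartheta_0/\Delta>0$.
In particular, $q$ is not marginal.
\end{lemma}
\begin{IEEEproof}
We have $c<2|q|/(1+|q|^2)$ and $|1+q|^2=(1+|q|^2)(1+c)$.
If $c\ge c_*$, these give $|q|>q_*$ and $|1+q|>1+q_*$.
Hence $c<c_*$, and~\eqref{eq:three} yields
\[
\frac1{c_*}<\frac1c\le\frac{1-\Delta+d}\rho+2\sqrt{\frac{c(\Delta+\vartheta_0)}\rho}\le\frac{1-\Delta+d+2b_*\sqrt{1+\vartheta_0/\Delta}}{\rho_*}.
\]
The inequality follows from~\eqref{eq:cstar} and $\sqrt{1+t}\le1+t/2$.
If $\chi=1$, then~\eqref{eq:ward} gives $a_1=a_2=1/(2\rho\re q)$.
All $\vartheta_j$ then vanish, which contradicts the inequality.
\end{IEEEproof}

We also need a change of variables.
Put
\[
\xi=\frac b\rho,\qquad m=\frac{b-\rho q}{\rho-qb}=\frac{\xi-q}{1-q\xi},\qquad\psi=\frac\kappa m+(1-\kappa)m .
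\]
Then $(1-\xi^2)(\kappa u_1+(1-\kappa)u_2)=\xi(\psi-\xi)$.
So the first equation in~\eqref{eq:sys} implies
\begin{equation}
\Pi_{\rho,\psi}(\xi):=\rho\xi^3+(1-\Delta)\xi^2-(\rho+\psi)\xi+\Delta=0,\label{eq:cubic}
\end{equation}
and the two are equivalent when $\xi^2\ne1$.
At $(\rho_*,q_*)$, the variables take the values
\[
m_*=\sqrt{\frac\kappa{1-\kappa}},\qquad\psi_*=2\sqrt{\kappa(1-\kappa)},\qquad\xi_*=\frac{q_*+m_*}{1+q_*m_*}.
\]

\subsection{Proof of Theorem~\ref{th:tune}}
Part (i) follows from $q_{\rm e}=q(p)\le q_*$ and Lemma~\ref{lem:key}.

For (ii), it suffices to show that $q_{\rm e}<2q_*$ when $\rho<\rho_*$.
If $q_{\rm e}\ge q_*$, then~\eqref{eq:II} gives
\[
\sqrt{\rho/q_{\rm e}}\ge\frac{\sqrt{1-\kappa}+q_*\sqrt\kappa}{1-q_*^2}=\sqrt{\frac{\rho_*}{2q_*}},
\]
and so $q_{\rm e}\le2q_*\rho/\rho_*<2q_*$.

For (iii), the condition implies $\kappa<\Delta<1-\kappa$.
Comparing coefficients with~\eqref{eq:cstar}, and using that $\xi_*$ is a root, gives $\Pi_{\rho_*,\psi_*}(\xi)=\rho_*(\xi+1/c_*)(\xi-\xi_*)^2$.
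Let $\rho<\rho_*$ and $\Pi=\Pi_{\rho,\psi_*}$.
On $(0,1)$, we have $\Pi>\Pi_{\rho_*,\psi_*}\ge0$.
For $\xi\ge1$, we have $\Pi(\xi)/\xi\ge2\sqrt{\Delta(1-\Delta)}-\psi_*>0$.
By Descartes' rule, $\Pi$ has exactly one negative root $-1/c$.
It satisfies $\rho(1-c^2)=c(1-\Delta+\psi_*c+\Delta c^2)$, so $c<c_*$.

The other two roots $\xi,\bar\xi$ are not real.
Put $b=\rho\xi$ and $q=(\xi-m_*)/(1-m_*\xi)$.
This solves~\eqref{eq:sys} with $m=m_*$, so $a_1=a_2$.
The imaginary part of~\eqref{eq:ward} gives $a_0=0$, and $q$ is marginal.
Evaluating $\Pi$ at $-1$ and at $1/m_*$ gives
\[
|1+\xi|^2=\frac{c(1+\psi_*)}{\rho(1-c)},\qquad
|1-m_*\xi|^2=\frac{c(1-m_*^2)(\rho+m_*(1-\kappa-\Delta))}{\rho(c+m_*)} .
\]
Since $1+q=(1-m_*)(1+\xi)/(1-m_*\xi)$, eliminating $\rho$ yields
\[
|1+q|^2=\frac{(1-2\kappa)(1+c)}{\Delta c^2+\psi_*c/2+1-\kappa-\Delta}.
\]
At $c=c_*$, the same computation gives $(1+q_*)^2$.
The derivative of the right side has the sign of $1-\kappa-\psi_*/2-\Delta(1+c)^2$, which is positive for $c<c_*$.
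Thus $\gb(\rho)>\gb(\rho_*)$, and (i) covers $\rho>\rho_*$.
If $\Delta\le1/8$, the left side of the condition is at most $1/2$, and the right side is at least $(7-\sqrt7)/8>1/2$.

\subsection{The Phase Inequality}
By Lemma~\ref{lem:basic}, $m(\theta)$ is analytic and nonzero for $|\theta|>\gb$.
It satisfies $m(\infty)=1$ and $m(\bar\theta)=\overline{m(\theta)}$, so it is positive for real $\theta$.
Moreover,
\begin{equation}
\re m=\frac{\rho(1+|q|^2)\re b-(|b|^2+\rho^2)\re q}{|\rho-qb|^2}>0\qquad\text{if }\re q\le0 .\label{eq:passive}
\end{equation}
This includes all $|\theta|\ge1$.
Let $\arg m$ be the continuous branch on $\Omega$ that vanishes at $q=-1$.

\begin{lemma}\label{lem:phase}
Let $\kappa<1/2$ and $\rho\ge\rho_*$.
If $\theta=|\theta|e^{\mathrm i\omega}$ with $|\theta|>\gb$ and $0<\omega<\pi$, then $0<\arg m(\theta)<\pi-\omega/2$.
\end{lemma}
\begin{IEEEproof}
These points form the half-disc $\Omega\cap\{\im q<0\}$.

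Suppose that $m>0$ at such a point.
If $m=1$, then $b=\rho$ is real, and~\eqref{eq:ward} gives $a_1=a_2$, which means $\kappa=1/2$.
If $m\ne1$, then $\xi=(q+m)/(1+qm)$ is a non-real root of~\eqref{eq:cubic}, with real $\psi\ge\psi_*$.
But $\xi_*\in(0,1)$ and
\[
\Pi_{\rho,\psi}(\xi_*)=-(\rho-\rho_*)\xi_*(1-\xi_*^2)-(\psi-\psi_*)\xi_*\le0<\Pi_{\rho,\psi}(0),
\]
so all three roots are real.
Both cases are impossible, and $\arg m$ does not vanish.
Its sign is therefore constant on the connected set of all pairs $(\rho,q)$ under consideration.
For $\rho>1$, we have $\xi\in(0,1)$ at $q=-1$.
The identity $1-m=(1+q)(1-\xi)/(1-q\xi)$ then shows that $\im m>0$ at $q=-1-\mathrm it$ for small $t>0$.
This proves the lower bound.

For $\re q\le0$, the upper bound follows from~\eqref{eq:passive}.
Let $\re q>0$, and suppose that $m=-sq$ with $s>0$.
Then $u_1=1+u$ and $u_2=1+su$, where $u=\rho q/(b-\rho q)$ is not real.
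The first identity in~\eqref{eq:three} gives $\vartheta_1=-s\vartheta_2$ and $d=0$.
The second becomes $-s\vartheta_0|u|^2=\Delta(1-\chi)>0$, so $\vartheta_0<0$.
This contradicts Lemma~\ref{lem:key}.

Thus $\arg m-\arg q$ never equals $\pi$ on $\Omega\cap\{\im q<0<\re q\}$, where $\arg q\in(-\pi/2,0)$.
It is below $\pi$ on the edge $\re q=0$, and hence everywhere.
Therefore $\arg m<\pi+\arg q\le\pi+\arg(1+q)=\pi-\omega$.
\end{IEEEproof}

\subsection{Proof for Example~\ref{ex:snr}}
Suppose that outliers exist at $\rho_*$ along a sequence $\sigma\to0$.
A subsequence converges to a solution with $\chi\le1$ and $|1+q|\le1+q_*$, for the limiting parameters.
By~\eqref{eq:snr}, it satisfies
\[
(\kappa u_1-\Delta)(b+\Gamma_1u_1+\Gamma_2u_2)=0,\qquad\Gamma_1+\Gamma_2=1-\kappa,\qquad\kappa<1/2 .
\]
The first factor is nonzero, since $\kappa|u_1|\le\sqrt{\kappa\Delta}$.
So the second factor vanishes, which by~\eqref{eq:sys} means
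\begin{equation}
(\Gamma_1-\kappa)u_1+(\Gamma_2-1+\kappa)u_2=-\Delta.\label{eq:out}
\end{equation}

If $\re q\le0$, then $\re b>0$, so $u_1/b$ and $u_2/b$ have nonnegative real parts.
The second factor cannot vanish in this case.

If $q\in(0,q_*]$, then~\eqref{eq:signs} holds.
At $q_*$, this uses that~\eqref{eq:T} is the only solution with $\chi\le1$: for another solution, equality in the Cauchy--Schwarz step of Lemma~\ref{lem:basic} would force $u_j'=\bar u_j=u_j$.
The second factor equals $\Delta-\kappa u_1+\Gamma_1(u_1-u_2)$, which is positive.

In the remaining case, $q$ is non-real with $\re q>0$, and $\chi<1$ by Lemma~\ref{lem:key}.
By~\eqref{eq:out}, $(\vartheta_1,\vartheta_2,\vartheta_0)=t(\Gamma_1-\kappa,\Gamma_2-1+\kappa,-\Delta)$ for a real $t$.
The second identity in~\eqref{eq:three} reads
\[
t\bigl(\Gamma_1|u_1|^2+\Gamma_2|u_2|^2+\Delta(1-\chi)\bigr)=\Delta(1-\chi),
\]
so $t>0$ and $d=t(\Delta-\kappa)>0$.
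Lemma~\ref{lem:key} now gives $\Delta-\kappa>b_*$, which contradicts~\eqref{eq:T}.

\section{Conditioning on the Optimizer}\label{app:cond}
Let $\mathcal F=(\bm x,\hat{\bm x},\bm r,\bm g,\bm h)$.
Given $\mathcal F$, let $\mathrm Q$ be the law of
\begin{equation}
\A=\frac{\bm r\bm g^\top}{\norm{\bm r}^2}+\frac{\bm h_\perp\bm e^\top}{\norm{\bm e}^2}+\bm P_{\bm r}^\perp\tilde\A\bm P_{\bm e}^\perp,\label{eq:Q}
\end{equation}
where $\tilde\A$ has i.i.d.\ $\mathcal N(0,1/N)$ elements.
This is the Gaussian law conditioned on $\A^\top\bm r=\bm g$ and $\A\bm e=\bm h$.
We call a deterministic sequence of values of $\mathcal F$ \emph{typical} if it satisfies the limits in Appendix~\ref{app:known}.

\begin{lemma}\label{lem:cond}
Given $\mathcal F$ with $S\ne\emptyset$ and $\bm e\ne\bm0$, the law of $\A$ has a density proportional to $J=\det(\A_S^\top\A_S)$ with respect to $\mathrm Q$.
Along typical sequences, this density is bounded in $L^2(\mathrm Q)$.
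\end{lemma}
\begin{IEEEproof}
Fix $\bm x$, a support $S$, and a sign vector $\bm\varsigma$.
For fixed $\A$, the map $(\hat{\bm x}_S,\bm r)\mapsto\bm v=\bm r+\A\bm e$ is an affine bijection from $\R^S\times\{\bm r:\A_S^\top\bm r=\lambda\bm\varsigma\}$ to $\R^M$, with Jacobian $J^{1/2}$.
By the optimality conditions, the optimizer has this support and these signs exactly when $\hat{\bm x}_S$ lies in the orthant of $\bm\varsigma$ and $\norm{\A^\top\bm r}_\infty\le\lambda$.

Apply the coarea formula on $\{(\A,\bm r):\A_S^\top\bm r=\lambda\bm\varsigma\}$ in the two orders.
For $\Psi\ge0$, this gives
\[
\E\int_{\A_S^\top\bm r=\lambda\bm\varsigma}\Psi J^{-1/2}\,d\mathcal H(\bm r)=\int p_{\bm r}\,\E[\Psi\mid\A_S^\top\bm r=\lambda\bm\varsigma]\,d\bm r,
\]
where $\mathcal H$ is surface measure and $p_{\bm r}$ is the density of $\A_S^\top\bm r$ at $\lambda\bm\varsigma$ for fixed $\bm r$.
Let $p_{\rm v}$ be the noise density.
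The expectation of a function $\Psi(\A,\hat{\bm x},\bm r)$ on the event of this support and these signs is therefore
\[
\iint p_{\bm r}\,\E\bigl[\Psi\,J\,p_{\rm v}(\bm r+\A\bm e)\,\mathbb I\{\norm{\A^\top\bm r}_\infty\le\lambda\}\bigm|\A_S^\top\bm r=\lambda\bm\varsigma\bigr]\,d\bm r\,d\hat{\bm x}_S ,
\]
with $\hat{\bm x}_S$ ranging over the orthant.
Inside the expectation, $\bm r$ and $\bm e$ are deterministic.
All factors other than $\Psi J$ depend on $\A$ only through $(\A^\top\bm r,\A\bm e)$.
Conditioning on this pair proves the first statement.

For the second, let $n=|S|$.
Use orthonormal bases of $\R^S$ and $\R^M$ that start with the directions of $\bm e_S$ and $\bm r$.
Under $\mathrm Q$, the last $n-1$ columns of $\A_S$ consist of a deterministic first row $\bm w^\top$ of bounded norm, above an $(M-1)\times(n-1)$ i.i.d.\ Gaussian block $\bm B$.
The first column $\bm a$ is Gaussian and independent of $\bm B$, and $\norm{\bm a}$ has bounded moments.
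With $J_0=\det(\bm B^\top\bm B)$,
\[
J_0\operatorname{dist}(\bm P_{\bm r}^\perp\bm a,\operatorname{range}\bm B)^2\le J\le J_0\bigl(1+\bm w^\top(\bm B^\top\bm B)^{-1}\bm w\bigr)\norm{\bm a}^2 .
\]

The range of $\bm B$ is uniformly distributed, is independent of $J_0$, and has codimension $M-n\ge c_0N$.
Also, $\E_{\rm Q}\norm{\bm P_{\bm r}^\perp\bm a}^2$ is a convex combination of $\norm{\bm h_\perp}^2/\norm{\bm e}^2$ and $(M-1)/N$, so it is bounded below by~\eqref{eq:hperp}.
Hence $\E_{\rm Q}J\ge c_0\E J_0$.

Up to scaling, $J_0$ is a product of at most $N$ independent chi-square variables, each with at least $c_0N$ degrees of freedom.
Thus $\E J_0^4\le C(\E J_0)^4$.
The quadratic form in $\bm w$ is distributed as $N\norm{\bm w}^2$ divided by a chi-square variable with $M-n+1$ degrees of freedom, so it has bounded moments.
H\"older's inequality gives $\E_{\rm Q}J^2\le C(\E_{\rm Q}J)^2$.
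\end{IEEEproof}

By the Cauchy--Schwarz inequality and a subsequence argument, an event holds w.h.p.\ if its $\mathrm Q$-probability tends to one along every typical sequence.
We use this reduction from now on, except in the proof of Lemma~\ref{lem:margin}.
Under $\mathrm Q$, the set $S$ and the vector $\bm t^*$ are deterministic.
We also work on the high-probability event that $\norm\A$ and $\norm{\tilde\A}$ are bounded.

The next lemma gives a crude rate.
It relies on a restricted singular value bound of the type used in~\cite{bayati}.

\begin{lemma}\label{lem:crude}
For every $R$, there is $\gamma_0<1$ such that w.h.p.\ $\Lambda_k\le\gamma_0^k$ for all $k$.
\end{lemma}
\begin{IEEEproof}
We first show that, for some $\varpi>0$, w.h.p.
\begin{equation}
\norm{\A\bm s}\ge c_0\norm{\bm s}\quad\text{for all $\bm s$ supported on $S\cup\calT$ and all $|\calT|\le\varpi N$.}\label{eq:rsv}
\end{equation}
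Write $\bm s=a\bm e+\bm s'$ with $\bm s'\perp\bm e$.
By~\eqref{eq:Q}, $\bm P_{\bm r}^\perp\A\bm s=a\bm h_\perp+\bm P_{\bm r}^\perp\tilde\A\bm s'$.
After projecting orthogonally to $\bm h_\perp$, we are left with a Gaussian matrix with $M-2$ rows acting on $\bm s'$.
For fixed $\calT$, the vector $\bm s'$ lies in a fixed subspace of dimension at most $|S|+\varpi N$.
The smallest singular value is at least $(\sqrt\Delta-\sqrt\kappa)/2$ with probability $1-e^{-c_0N}$, uniformly for small $\varpi$~\cite{davidson}.
A union bound over $\calT$ gives $\norm{\bm s'}\le C\norm{\A\bm s}$.
Then $|a|\norm{\bm h_\perp}\le C\norm{\A\bm s}$, and~\eqref{eq:rsv} follows from~\eqref{eq:hperp}.

Let $\bm t=\bm t^*+\bm\delta$, $\bm z=\eta(\bm t)-\hat{\bm x}$, and $\bm w=\bm\delta-\bm z$.
Then $\bm z^\top\bm w\ge0$ and
\begin{equation}
(\W+\rho\I)(\bm t-T(\bm t))=\W\bm z+\rho\bm w .\label{eq:res}
\end{equation}
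An index $i\notin S$ with $z_i\ne0$ has margin at most $\varepsilon_1$, or has $|\delta_i|>\varepsilon_1$.
Choose $\varepsilon_1$ and then $\varepsilon_2$ small.
Then~\eqref{eq:rsv} applies to $\bm z$ whenever $\norm{\bm\delta}\le\varepsilon_2\sqrt N$.
The inner product of~\eqref{eq:res} with $\bm z$ gives $\norm{\bm z}\le C\norm{\bm t-T(\bm t)}$.
Using~\eqref{eq:res} again, we get $\norm{\bm\delta}\le C\norm{\bm t-T(\bm t)}$.

For $\varepsilon_2\sqrt N<\norm{\bm\delta}\le R\sqrt N$, put $\bm n=\bm\delta/\norm{\bm\delta}$ and $\bm t'=\bm t^*+\varepsilon_2\sqrt N\bm n$.
Since $\I-T$ is firmly nonexpansive,
\[
\norm{\bm t-T(\bm t)}\ge\bm n^\top(\bm t'-T(\bm t'))\ge\frac{\norm{\bm t'-T(\bm t')}^2}{\varepsilon_2\sqrt N}\ge c_0\sqrt N .
\]
So $\norm{\bm\delta}\le C\norm{\bm t-T(\bm t)}$ on the whole ball.
The lemma follows from $\norm{T(\bm t)-\bm t^*}^2\le\norm{\bm\delta}^2-\norm{\bm t-T(\bm t)}^2$.
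\end{IEEEproof}

\begin{lemma}\label{lem:margin}
W.h.p., every margin exceeds $N^{-2}$.
\end{lemma}
\begin{IEEEproof}
Let $\bm a_i$ be the $i$-th column of $\A$, and let $\bm r_i$ be the residual of~\eqref{eq:lasso} with this column deleted.
If $\hat x_i=0$, then $\bm r=\bm r_i$.
In general, $\bm r$ is the residual of the reduced problem with data $\bm y-\hat x_i\bm a_i$.
The residual is the projection of the data onto a convex set, so $\norm{\bm r-\bm r_i}\le|\hat x_i|\norm{\bm a_i}$.
In both cases, the margin is at least $c_0\bigl||\bm a_i^\top\bm r_i|-\lambda\bigr|$ when $\norm\A\le3$.
It is then bounded below if $\norm{\bm r_i}<\lambda/6$.

Given $\bm x$, $\bm y$, and the other columns, $\bm r_i$ is fixed and $\bm a_i$ is Gaussian with covariance $(N+x_i^2/\sigma^2)^{-1}\I$.
If $\norm{\bm r_i}\ge\lambda/6$ and $\norm{\bm x}^2\le CN$, the conditional density of $\bm a_i^\top\bm r_i$ is at most $C\sqrt N$.
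A union bound over $i$ gives failure probability at most $CN^{-1/2}+o(1)$.
\end{IEEEproof}

In particular, w.h.p.\ $\bm L$ is the Jacobian of $T$ at $\bm t^*$, and $\norm{\bm L}\le\gamma_0$.

\section{Proof of Theorem~\ref{th:main}(i) and (ii)}\label{app:res}
For $\theta\ne0,1$, put
\[
\D=\rho q\bm P+\frac\rho q\bm P^\perp,\qquad\K=\begin{bmatrix}-\D&\A^\top\\\A&-\I\end{bmatrix}.
\]
Direct multiplication gives
\begin{equation}
\theta\I-\bm L=(\W+\rho\I)^{-1}(\W-\D)(\theta\I-\bm P^\perp).\label{eq:pencil}
\end{equation}
Since $\W-\D$ is the Schur complement of $-\I$ in $\K$, the smallest singular values of $\K$ and $\theta\I-\bm L$ are comparable, locally uniformly in $\theta$.
Let $\Kt$ be $\K$ with $\A$ replaced by $\tilde\A$.
For $|\theta|>\gb$, put
\[
\G=\operatorname{diag}\bigl((b\I-\D)^{-1},\ -(b/\Delta)\I\bigr).
\]

\subsection{The Bulk}
\begin{lemma}\label{lem:bulk}
Fix $\theta\ne1$ with $|\theta|>\gb$.
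There is $C$ such that, for every $\varepsilon>0$, there is $c_0$ with the following property.
For large $N$ and any deterministic unit vectors $\bm a,\bm a'$, with probability at least $1-e^{-c_0N}$,
\[
\norm{\Kt^{-1}}\le C,\qquad|\bm a^\top(\Kt^{-1}-\G)\bm a'|\le\varepsilon .
\]
Moreover, w.h.p.\ at least five singular values of $\Kt$ are at most $3\sqrt{1-\chi}/|b|$.
\end{lemma}
\begin{IEEEproof}
Write $\Kt=\K_0+\sum_i\mathsf z_i\bm B_i$, where each $\bm B_i$ has one symmetric pair of entries equal to $N^{-1/2}$.
Put $\calV=\sum_i\bm B_i\otimes\ell_i$, so that the free model is $\K_{\rm free}=\K_0+\calV+\calV^\dagger$.
For a diagonal matrix $\bm Y=\operatorname{diag}(\bm Y_1,\bm Y_2)$,
\[
\calV^\dagger\bm Y\calV=\sum_i\bm B_i\bm Y\bm B_i=N^{-1}\operatorname{diag}\bigl((\operatorname{tr}\bm Y_2)\I,(\operatorname{tr}\bm Y_1)\I\bigr).
\]
The equation $f(b)=0$ says that $\G^{-1}+\calV^\dagger\G\calV=\K_0+o(1)$ in norm.
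Hence
\begin{equation}
\K_{\rm free}=(1+\calV^\dagger\G)\,\G^{-1}(1+\G\calV)+o(1).\label{eq:fact}
\end{equation}

On matrices that are scalar on each of the two blocks, the square of the map $\bm Y\mapsto\calV^\dagger\G^\dagger\bm Y\G\calV$ is multiplication by $\chi_N=\chi+o(1)$.
Thus $(\G\calV)^2$ is $\sqrt{\chi_N}$ times an isometry, and so is $(\G^\dagger\calV)^2$.
Since $\chi<1$, both outer factors in~\eqref{eq:fact} have bounded inverses, and $\norm{\K_{\rm free}^{-1}}\le C$.
As $\calV^\dagger$ annihilates the vacuum,
\[
\K_{\rm free}^{-1}(\bm a\otimes\mathsf o)=\sum_{n\ge0}(-\G\calV)^n(\G\bm a\otimes\mathsf o)+o(1),
\]
where the $n$-th term lies in the $n$-particle subspace.
Consequently,
\begin{equation}
\E_{\mathsf o}\K_{\rm free}^{-1}=\G+o(1),\qquad\norm{\K_{\rm free}^{-1}(\bm a\otimes\mathsf o)}^2\ge\frac{\norm{\G\bm a}^2}{1-\chi}-o(1).\label{eq:vac}
\end{equation}

Apply Theorem~\ref{th:free} to the Hermitian dilation $\bm X=\bigl[\begin{smallmatrix}\bm0&\Kt\\\Kt^\dagger&\bm0\end{smallmatrix}\bigr]$, which has $\sigma_X=O(1)$ and $v_X=O(N^{-1/2})$.
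Taking $t$ to be a small multiple of $\sqrt N$ gives the norm bound.
The resolvents of $\bm X$ and $\bm X_{\rm free}$ at $\mathrm i\alpha$ are then within $O(\alpha)$ of their values at $0$.
Bilinear forms and the normalized trace of $(\mathrm i\alpha-\bm X)^{-1}$ are $C\alpha^{-2}N^{-1/2}$-Lipschitz in $(\mathsf z_i)$.
Gaussian concentration, Theorem~\ref{th:free}, and~\eqref{eq:vac}, with small fixed $\alpha$, give the bilinear estimate.

For the trace, sum the second part of~\eqref{eq:vac} over the last $M$ coordinate vectors.
For small fixed $\alpha$, the singular values $s_j$ of $\Kt$ then satisfy w.h.p.
\[
\frac1N\sum_j\frac1{s_j^2+\alpha^2}\ge\frac{|b|^2}{2(1-\chi)} .
\]
There are at most $(2+o(1))N$ terms, and each is at most $\alpha^{-2}$.
The last statement follows.
\end{IEEEproof}

\subsection{The Finite-Rank Correction}
Let $\bm U$ have the orthonormal columns $(\bm e,\bm0)/\norm{\bm e}$ and $(\bm0,\bm r)/\norm{\bm r}$.
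The matrix $\bm Y=\K\bm U$ is deterministic and bounded, because $\K(\bm e,\bm0)=(-\D\bm e,\bm h)$ and $\K(\bm0,\bm r)=(\bm g,-\bm r)$.
By~\eqref{eq:Q}, the compression of $\K-\Kt$ to the orthogonal complement of the range of $\bm U$ is zero.
With $\bm Z=\bm Y-\Kt\bm U$, we therefore have
\[
\K=\Kt+\bm V\bm C\bm V^\top,\qquad\bm V=[\bm U\ \ \bm Z],\qquad\bm C=\begin{bmatrix}-\bm U^\top\bm Z&\I\\\I&\bm0\end{bmatrix}.
\]
Both $\bm C$ and $\bm C^{-1}$ are bounded.
Since $\Kt^{-1}\bm V=[\Kt^{-1}\bm U\ \ \Kt^{-1}\bm Y-\bm U]$, the $4\times4$ matrix in the Woodbury formula is
\[
\bm\Theta=\bm C^{-1}+\bm V^\top\Kt^{-1}\bm V=[\bm U\ \bm Y]^\top\Kt^{-1}[\bm U\ \bm Y]-\operatorname{diag}(\bm0,\bm U^\top\bm Y).
\]
When $\bm\Theta$ is invertible,
\begin{equation}
\K^{-1}=\Kt^{-1}-(\Kt^{-1}\bm V)\bm\Theta^{-1}(\Kt^{-1}\bm V)^\top .\label{eq:wood}
\end{equation}

By Lemma~\ref{lem:bulk}, replacing $\Kt^{-1}$ by $\G$ changes $\bm\Theta$ by $o(1)$ in probability.
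To compute the resulting determinant, rescale the columns of $[\bm U\ \bm Y]$ and add multiples of the first two to the last two.
The additions leave the subtracted block unchanged.
We may thus use the columns
\[
(\bm0,\bm r),\qquad(\bm e,\bm0),\qquad((b\I-\D)\bm e,\bm h_\perp),\qquad(\bm g,\bm0),
\]
each divided by $\sqrt N$, and subtract $\bigl[\begin{smallmatrix}-\ip{\bm e}{\D\bm e}&\ip{\bm e}{\bm g}\\\ip{\bm e}{\bm g}&-\ip{\bm r}{\bm r}\end{smallmatrix}\bigr]$ from the last block.
Write $E_u=u_1E_1+u_2E_2$, and define $F_u$ and $\Gamma_u$ in the same way.
The entries of $(b\I-\D)^{-1}$ are $u_j/b$, and $\ip{\bm e}{\bm e}-\ip{\bm h_\perp}{\bm h_\perp}/\Delta\to\tau^2\bar E^2/\Delta$ by~\eqref{eq:hperp}.
So the matrix converges to
\[
\begin{bmatrix}
-b\beta^2/\Delta&0&0&0\\
0&\tau^2E_u/b&\tau^2\bar E&\tau\beta F_u/b\\
0&\tau^2\bar E&b\tau^2\bar E^2/\Delta&0\\
0&\tau\beta F_u/b&0&\beta^2(\Gamma_u+b)/b
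\end{bmatrix},
\]
whose determinant is $-(\tau^2\beta^2\bar E/\Delta)^2\,\Xi(\theta)$.

\subsection{Lower Bound}
We show that the smallest singular value of $\theta_0\I-\bm L$ tends to zero in probability in two cases.

First, let $\theta_0$ be an outlier, so that $\theta_0\ne1$ by~\eqref{eq:Xi1}.
There is a unit vector $\bm a$ with $\bm\Theta\bm a\to\bm0$ in probability.
Then $\K\Kt^{-1}\bm V\bm a=\bm V\bm C\bm\Theta\bm a\to\bm0$.
The definition of $\bm\Theta$ gives $\norm{\bm C^{-1}\bm a}\le C\norm{\Kt^{-1}\bm V\bm a}+o(1)$.
Thus $\Kt^{-1}\bm V\bm a$ is an approximate null vector of $\K$ whose norm is bounded below.

Second, let $\theta_0$ correspond to a marginal point with $|\theta_0|=\gb$.
Let $\theta\to\theta_0$ from $|\theta|>\gb$.
By the proof of Lemma~\ref{lem:basic}, $\chi\to1$ and $|b|$ stays bounded below.
Since $\K-\Kt$ has rank at most four, Lemma~\ref{lem:bulk} shows that w.h.p.\ $\K$ has a singular value at most $3\sqrt{1-\chi}/|b|$.
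Hence $\theta_0\I-\bm L$ has a singular value at most $C\sqrt{1-\chi}+|\theta-\theta_0|$, which can be made arbitrarily small.

In both cases, there are unit vectors $\bm n$ with $\bm L\bm n-\theta_0\bm n\to\bm0$.
Thus $\norm{\bm L^k}\ge|\theta_0|^k-o(1)$ for fixed $k$, which proves (i).
The case $k=1$ gives $\gamma\le\gamma_0<1$.

\subsection{Upper Bound}
We may assume that $\varrho=\gamma+\varepsilon<1$ and, after increasing $\gamma_0$, that $\varrho<\gamma_0$.
At each point of the annulus $\varrho\le|\theta|\le\gamma_0$, we have $\Xi\ne0$.
By~\eqref{eq:pencil} and~\eqref{eq:wood}, w.h.p.\ $\norm{(\theta\I-\bm L)^{-1}}\le C(\theta)$.
Twice this bound holds on the disc of radius $1/(2C(\theta))$ around $\theta$.
Finitely many such discs cover the annulus, so w.h.p.\ the resolvent is uniformly bounded there.

As $\norm{\bm L}\le\gamma_0$, the spectrum of $\bm L$ lies in $|\theta|<\varrho$, and Cauchy's formula gives $\norm{\bm L^k}\le C\varrho^k$.
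By Lemma~\ref{lem:crude}, $\norm{\bm t^{(k)}-\bm t^*}\le N^{-2}$ for all $k\ge C\log N$.
From then on, the error is multiplied by $\bm L$ at each step, by Lemma~\ref{lem:margin}.
This proves (ii).

\section{Proof of Theorem~\ref{th:main}(iii)}\label{app:global}
Assume that $\kappa<1/2$ and $\rho\ge\rho_*$, and fix $\varrho=\gamma+\varepsilon<1$.
For a scalar or vector sequence $f=(f_k)_{k\ge0}$, put
\[
\norm f_{\varrho,K}^2=\sum_{k<K}\varrho^{-2k}\norm{f_k}^2,\qquad\norm f_\varrho=\norm f_{\varrho,\infty}.
\]
A function $a(\theta)=\sum_{l\ge0}a_l\theta^{-l}$ that is analytic on $|\theta|\ge\varrho$ acts on sequences by the causal convolution $a*f$.
By Parseval's identity, its gain in each of these norms is at most $\max_{|\theta|=\varrho}\norm{a(\theta)}$.

\subsection{A Single Element}
\begin{lemma}\label{lem:site}
There is $C$ such that the following holds for every $t\in\R$ and every real sequence $f$.
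Let $\varphi(\delta)=\eta(t+\delta)-\eta(t)$, and let $\delta=(\delta_k)$ solve
\begin{equation}
\delta=f-(m-1)*\varphi(\delta).\label{eq:site}
\end{equation}
Then $\norm\delta_{\varrho,K}\le C\norm f_{\varrho,K}$ for all $K$.
\end{lemma}
\begin{IEEEproof}
Since $m(\infty)=1$, equation~\eqref{eq:site} is an explicit recursion.
With $z=\varphi(\delta)$ and $w=\delta-z$, it reads $w+m*z=f$.
We first prove the bound for three reference systems, and then combine them.

\emph{(a) Linear systems.}
If $\varphi(\delta)=0$ or $\varphi(\delta)=\delta$, the bound holds because $1/m$ is analytic on $|\theta|\ge\varrho$.

\emph{(b) The homogeneous system $\varphi(\delta)=\delta_+$.}
On $\theta=\varrho e^{\mathrm i\omega}$ with $0<\omega\le\pi$, Lemma~\ref{lem:phase} and $m(-\varrho)>0$ give
\[
\re\bigl[m(1-e^{\mathrm i\omega})\bigr]=2\sin(\omega/2)\,\im\bigl[me^{\mathrm i\omega/2}\bigr]>0 .
\]
Also, $\re m>0$ near $\omega=0$.
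So for small $\varepsilon'>0$, the multiplier $Z(\theta)=1+\varepsilon'-\varrho/\theta$ satisfies $\re(m/Z)\ge c_0$ on the whole circle.
Put $y=Z*z$.
Since $w_kz_k=0$ and $w_k\le0\le z_{k-1}$, we have $w_ky_k\ge0$.
Apply Parseval's identity to $y$ truncated at $K$.
By causality,
\[
c_0\norm y_{\varrho,K}^2\le\sum_{k<K}\varrho^{-2k}y_k\bigl((m/Z)*y\bigr)_k=\sum_{k<K}\varrho^{-2k}y_k(f_k-w_k)\le\norm y_{\varrho,K}\norm f_{\varrho,K}.
\]
This bounds $y$, and hence $z=Z^{-1}*y$ and $w=f-m*z$.

\emph{(c) A slower rate for the true system.}
By~\eqref{eq:passive}, $\re m\ge c_0$ on some circle $|\theta|=\varrho_0$ with $\varrho<\varrho_0<1$.
For every $t$, we have $w_kz_k\ge0$.
The argument in (b) with $Z=1$ gives $\norm\delta_{\varrho_0}\le C\norm f_{\varrho_0}$, uniformly in $t$.

\emph{(d) Combination.}
By causality, we may assume that $K=\infty$ and $0<a:=\norm f_\varrho<\infty$.
For $\mu\ge0$, let $k(\mu)$ be the first $k\ge0$ with $a\varrho^k\le\mu$, with $k(0)=\infty$.
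The constant sequence $\mu$ has $\norm\mu_{\varrho,k(\mu)}\le Ca$.
Let $\delta^{>\mu}$ be the sequence $\delta_k\mathbb I\{|\delta_k|>\mu\}$.
We claim that
\begin{equation}
\norm\delta_{\varrho,k(\mu)}\le Ca\quad\Longrightarrow\quad\norm{\delta^{>\mu}}_\varrho\le C'a .\label{eq:level}
\end{equation}
This is trivial for $\mu=0$.
Otherwise, restart~\eqref{eq:site} at time $k(\mu)$, and include the effect of the past in the input.
After shifting time, the new input has $\varrho$-norm, and hence $\varrho_0$-norm, at most $Ca\varrho^{k(\mu)}$.
By (c),
\[
|\delta_{k(\mu)+l}|\le Ca\varrho^{k(\mu)}\varrho_0^l\le C\mu\varrho_0^l .
\]
The level $\mu$ can therefore be exceeded only for $l$ below a fixed constant.
Each such term contributes at most $Ca$ to the weighted norm, which proves~\eqref{eq:level}.

By symmetry, let $t\ge0$.
The distances from $t$ to the two kinks of $\eta$ are $\mu_1=|t-\lambda/\rho|$ and $\mu_2=t+\lambda/\rho$.
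With $s=\mathbb I\{t>\lambda/\rho\}$, we have
\begin{align*}
|\varphi(\delta)-\delta|&\le2\mu_2,\\
|\varphi(\delta)-\delta_+|&\le\mu_1+|\delta|\,\mathbb I\{|\delta|>\mu_2\},\\
|\varphi(\delta)-s\delta|&\le|\delta|\,\mathbb I\{|\delta|>\mu_1\}.
\end{align*}
We use these inequalities in turn, each time moving the difference into the input.
The first inequality and (a) bound $\norm\delta_{\varrho,k(\mu_2)}$ by $Ca$, so $\norm{\delta^{>\mu_2}}_\varrho\le Ca$ by~\eqref{eq:level}.
The second inequality and (b) then bound $\norm\delta_{\varrho,k(\mu_1)}$ by $Ca$, so $\norm{\delta^{>\mu_1}}_\varrho\le Ca$.
The third inequality and (a) finally give $\norm\delta_\varrho\le Ca$.
\end{IEEEproof}

\subsection{Decoupling of the Switching Elements}
Put $\bm\delta_k=\bm t^{(k)}-\bm t^*$ and $\bm\nu_k=\eta(\bm t^{(k)})-\hat{\bm x}-\bm P\bm\delta_k$.
Then $|\nu_{k,i}|\le|\delta_{k,i}|$, and $\nu_{k,i}=0$ unless $|\delta_{k,i}|$ exceeds the margin of element $i$.
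The exact error recursion is
\[
\bm\delta_{k+1}=\bm L\bm\delta_k+(\W+\rho\I)^{-1}(\rho\I-\W)\bm\nu_k .
\]
By~\eqref{eq:pencil}, its solution is
\begin{equation}
\bm\delta_k=\bm L^k\bm\delta_0+(\bm\Phi*\bm\nu)_k,\qquad
\bm\Phi(\theta)=(\theta\I-\bm P^\perp)^{-1}\bigl((\W-\D)^{-1}(\rho\I-\D)-\I\bigr).\label{eq:loop}
\end{equation}
By part (ii) with $\varepsilon/2$, w.h.p.\ $\bm\Phi$ is analytic and bounded on $|\theta|\ge\varrho$, and the sequence $\bm L^k\bm\delta_0$ has $\varrho$-norm at most $C\norm{\bm\delta_0}$.
Replacing $\W$ by $b\I$ in $\bm\Phi$ gives the diagonal matrix
\[
\bm\Phi_0=(1/m-1)\bm P+(1-m)\bm P^\perp .
\]

\begin{lemma}\label{lem:sparse}
For every $\varepsilon'>0$, there is $\varpi>0$ such that w.h.p.\ $\norm{(\bm\Phi-\bm\Phi_0)_{\calT\calT}}\le\varepsilon'$ for all $|\theta|=\varrho$ and all index sets with $|\calT|\le\varpi N$.
\end{lemma}
\begin{IEEEproof}
Both functions are w.h.p.\ Lipschitz on the circle with a dimension-free constant, so it suffices to treat a fixed $\theta$.
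The upper left block of $\K^{-1}$ is $(\W-\D)^{-1}$, and the other factors in~\eqref{eq:loop} are diagonal.
It is therefore enough to make $(\K^{-1}-\G)_{\calT\calT}$ small.

Take a $1/4$-net of the unit sphere of $\mathbb C^\calT$ for each $\calT$.
The total number of pairs of net points is $\exp(O(\varpi\log(1/\varpi))N)$.
For small $\varpi$, Lemma~\ref{lem:bulk} and a union bound show that $(\Kt^{-1}-\G)_{\calT\calT}$ and the rows $\calT$ of $(\Kt^{-1}-\G)[\bm U\ \bm Y]$ are uniformly small.
The rows $\calT$ of $[\bm U\ \bm Y]$ are also small, by the uniform integrability of the squared elements of $\bm e$ and $\bm g$.
As $\G$ is diagonal, the rows $\calT$ of $\Kt^{-1}\bm V$ are small.
Since $\bm\Theta^{-1}$ is bounded, \eqref{eq:wood} proves the lemma.
\end{IEEEproof}

\subsection{Conclusion of the Proof}
Fix a small $\varepsilon'$, and take $\varpi$ from Lemma~\ref{lem:sparse}.
Choose $\varepsilon_1$ so that w.h.p.\ at most $\varpi N/2$ margins are at most $\varepsilon_1$.
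By Lemma~\ref{lem:crude}, after discarding a bounded number of iterations, we may assume that
\[
\sum_k\norm{\bm\delta_k}^2\le\varepsilon_1^2\varpi N/2 .
\]
Let $\calT$ consist of the indices with margin at most $\varepsilon_1$ and those with $|\delta_{k,i}|>\varepsilon_1$ for some $k$.
Then $|\calT|\le\varpi N$, and every $\bm\nu_k$ is supported on $\calT$.
This set depends on the initial point, but Lemma~\ref{lem:sparse} is uniform in $\calT$.

On $\calT$, equation~\eqref{eq:loop} reads $\bm\delta=\bm\Phi_0*\bm\nu+\bm f$, where
\[
\norm{\bm f}_{\varrho,K}\le C\norm{\bm\delta_0}+\varepsilon'\norm{\bm\nu}_{\varrho,K}.
\]
Let $\varphi_i$ be the function in Lemma~\ref{lem:site} for $t=t_i^*$.
For $i\notin S$, we have $\nu_i=\varphi_i(\delta_i)$, and the $i$-th equation is~\eqref{eq:site} with input $f_i$.
For $i\in S$, we have $\nu_i=\varphi_i(\delta_i)-\delta_i$, and convolving the $i$-th equation with $m$ gives~\eqref{eq:site} with input $m*f_i$.
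Summing the squared bounds of Lemma~\ref{lem:site} over $\calT$ gives
\[
\norm{\bm\nu}_{\varrho,K}\le\norm{\bm\delta_\calT}_{\varrho,K}\le C\bigl(\norm{\bm\delta_0}+\varepsilon'\norm{\bm\nu}_{\varrho,K}\bigr),
\]
with $C$ independent of $\varepsilon'$ and $K$.
For $\varepsilon'<1/(2C)$, this yields $\norm{\bm\nu}_\varrho\le C\norm{\bm\delta_0}$.
By~\eqref{eq:loop}, $\norm{\bm\delta}_\varrho\le C\norm{\bm\delta_0}$.
Hence $\norm{\bm\delta_k}\le C\varrho^k\norm{\bm\delta_0}$ for all $k$, which proves (iii).

\end{document}
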